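# Experimental Designs for Drifting Heteroskedastic Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Experimental designs for heteroskedastic noise usually estimate the variances once and then rely on the estimates, although volatility often changes during an experiment. Suppose that probing $x\in\mathcal X\subset\mathbb R^d$ at time $t$ returns $x^\top\theta^*$ plus noise of variance $x^\top\Sigma_t x$. For a constant unknown $\Sigma_t=\Sigma$, Weltz et al. (2023) solve best-arm and level-set identification with $\tilde O(\psi^*(\Sigma)+\kappa^2d^2)$ samples. Here $\psi^*$ is the known-variance complexity and $\kappa$ is the ratio of the largest variance to the smallest. We remove the stationarity assumption and reduce the additive term. Our only restriction on the unknown sequence $(\Sigma_t)$ is that the variance of each arm changes by at most a given factor $\rho$ over time. Our algorithm stops by any time $T\ge\tilde O(\psi^*(\bar\Sigma_T)+\rho d^2)$, where $\bar\Sigma_T$ is the average of $\Sigma_1,\dots,\Sigma_T$. We also prove that the term $\rho d^2$ is necessary up to logarithmic factors, even for Gaussian noise, whenever $\rho$ is at most polynomial in $d$.

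## 1 Introduction

An efficient experiment spends its budget on measurements that are informative relative to their noise. When the noise levels are unknown, the standard approach is to estimate them in a burn-in period and plug the estimates into an optimal design. Sales and financial returns, however, have volatility that varies over time. A measurement that is quiet during the burn-in can be noisy afterwards. This paper determines the cost of such drift in the quadratic variance model of Weltz et al. [1].

### 1.1 Problem Setting

A finite set $\mathcal X$ of $K$ arms spans $\mathbb R^d$. At time $t$ the learner chooses $x_t\in\mathcal X$ and observes $y_t=x_t^\top\theta^*+\eta_t$. Given the past and $x_t=x$, the law of $\eta_t$ depends only on $(x,t)$. It has mean zero and variance
$$\sigma_{x,t}^2=x^\top\Sigma_tx>0,\qquad \Sigma_t\succeq0 .$$
As in [1], the noise is *strictly sub-Gaussian*: $\mathbb Ee^{s\eta_t}\le e^{s^2\sigma_{x,t}^2/2}$ for all real $s$. The sequence $(\Sigma_t)$ is unknown and fixed in advance. By conditioning, this covers exogenous random volatility. The learner is told only a number $\rho\ge1$ such that
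$$\sigma_{x,t}^2\le\rho\,\sigma_{x,t'}^2\qquad\text{for all }x,t,t'. \tag{1}$$
This condition does not compare different arms or limit the number of changes. The model of [1] is the case $\rho=1$. If all variances lie in $[\sigma_{\min}^2,\sigma_{\max}^2]$, then (1) holds with $\rho=\kappa:=\sigma_{\max}^2/\sigma_{\min}^2$.

For a finite set of items $\mathcal Z\subset\mathbb R^d$, we consider two objectives.

1. *Best-arm identification* (BAI). Find $z^*=\arg\max_{z\in\mathcal Z}z^\top\theta^*$. For $z\ne z^*$ put $\Delta_z=(z^*-z)^\top\theta^*$, and let $\mathcal W^*=\{(z^*-z)/\Delta_z:z\neq z^*\}$.
2. *Level-set identification* (LS). Find $\{z:z^\top\theta^*>\alpha\}$. Put $\Delta_z=|z^\top\theta^*-\alpha|$ and $\mathcal W^*=\{z/\Delta_z:z\in\mathcal Z\}$. We may assume $0\notin\mathcal Z$, since that item needs no samples.

As in the proofs of [1], all gaps lie in $(0,2]$. Let $\Delta$ be the smallest gap. An algorithm is *$\delta$-PAC* if, on every instance satisfying (1), it stops with the correct answer with probability at least $1-\delta$. Its stopping time is $\tau$. The known-variance complexity is
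$$\psi^*(\Sigma)=\inf_{\lambda}\max_{w\in\mathcal W^*}\|w\|^2_{(\sum_x\lambda_xxx^\top/x^\top\Sigma x)^{-1}},$$
where $\lambda$ ranges over distributions on $\mathcal X$ with full support. Theorem 4.2 of [1] states that, when $\Sigma_t\equiv\Sigma$, the algorithm H-RAGE is correct with probability $1-\delta$ and uses
$$O\Big(\psi^*(\Sigma)\log\tfrac1\Delta\Big[\log\tfrac{|\mathcal Z|}\delta+\log\log\tfrac1\Delta\Big]+d^2\log\tfrac1\Delta+\kappa^2d^2\log\tfrac K\delta\Big) \tag{2}$$
samples. This is the theorem we improve.

### 1.2 Drift Changes Optimal Adaptive Experimentation

Take the four arms $e_0\pm e_1$ and $e_0\pm e_2$, and suppose we want to estimate $e_0^\top\theta^*$. During a burn-in of any length, let $\Sigma_t=\mathrm{diag}(0,1,1)$. Afterwards, let $\Sigma_t$ be either $\mathrm{diag}(0,\rho,1)$ or $\mathrm{diag}(0,1,\rho)$.

Consider an unbiased estimator $\sum_tc_ty_t$ built from $n$ further samples, with arms and coefficients chosen from the burn-in data. Unbiasedness forces $\sum_tc_t=1$, so the coefficients on one pair of arms sum to at least $1/2$. If that pair becomes noisy, the estimator has variance at least $\rho/(4n)$. The other pair would have given variance $1/n$.

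Freezing the variance estimates, as H-RAGE does, can therefore cost a *multiplicative* factor of order $\rho$. Avoiding this factor requires revising the design during the experiment.

### 1.3 Paper Contributions

1. **Near-Optimal Designs Without Stationarity.** We retain the leading term of (2), up to a $\log\log\rho$ inside the bracket, with $\Sigma$ replaced by $\bar\Sigma_T=\frac1T\sum_{t\le T}\Sigma_t$. The additive term becomes $\tilde O(\rho d^2)$ (Theorem 4.3). It is at most linear in $\kappa$ under arbitrary drift, and it does not depend on variance ratios between arms.
2. **A Matching Lower Bound.** We construct Gaussian instances with $\psi^*(\bar\Sigma_T)\le1$ for all $T$ that require $\tilde\Omega(\rho d^2)$ samples (Theorem 4.2).

## 2 Related Work

**Heteroskedastic Linear Bandits.** Our elimination scheme descends from Soare et al. [2], Fiez et al. [3] and, for level sets, Mason et al. [4]. The closest work is [1]. We know of no published improvement of its additive term, and of no extension to changing $\Sigma_t$. Ezer et al. [5] study regret with stationary quadratic variances. Zhao et al. [6] allow unknown changing variances and bound regret in terms of the variances of the arms played. Zhao et al. [7] obtain harmonic-mean rates for simple regret when each round's variance is revealed. None of these three competes with the best variance-aware design. A complementary literature lets the means change [8, 9].

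**Online Design and Variance Reduction.** Adaptive Neyman allocation competes with the best fixed allocation for a treatment effect under arbitrary outcomes [10, 11]. Borsos et al. [12] do the same for importance sampling. In our setting many targets must be estimated together, and the dependence on $K$ must be polylogarithmic.

**Techniques Used Here.** Section 3 adapts the uniform-sampling bound on leverage scores of Cohen et al. [13] and the infer-and-remove scheme of Kane et al. [14]. In Section 4.1, the weighting of targets follows online load balancing [15], and the loss estimates use the idea of decoupled exploration [16]. Repeatedly setting aside points of high leverage is familiar from outlier removal [17]. Inverse propensity estimators were used for linear designs in [18]. The lower bound uses the classical fact that a stable mixture depends on only one moment of its components.

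## 3 Variance Estimation Under Drift

Past samples cannot determine future variances accurately. We therefore look for an *envelope*: an upper bound on all variances of an arm that is small compared with the variance this arm accumulates during the run.

**Notation.** For $\mu,v\in\mathbb R^{\mathcal X}$, write $\langle\mu,v\rangle=\sum_x\mu_xv_x$ and $A(\mu)=\sum_x\mu_xxx^\top$. For a time interval $I$, the vector $S(I)$ has entries $S_x(I)=\sum_{t\in I}\sigma_{x,t}^2$. To *idle* is to pull any arm and discard the response. With $C_0\ge2^{14}$ a sufficiently large absolute constant, set
$$M=\tfrac{d(d+1)}2,\qquad J=\lceil\log_2(36\rho^4K)\rceil,\qquad\Lambda=C_0\big(MJ^2+d\log(3|\mathcal Z|^2)\big),$$
$$n_0=\lceil2\rho\Lambda\rceil,\qquad N=2n_0\lceil\log_2(200K)\rceil=O\big(\rho d^2\log^3(2\rho K|\mathcal Z|)\big).$$

**General Approach.** Averaged over a time window, the variances still form a quadratic function of the arm. We measure this average on a random set of arms, pulled at random times. Half of the data selects a linear representation of every other arm, and the other half evaluates it.

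> **Algorithm 1 (ENVELOPE).** Set $U=\mathcal X$, $m=10M$ and $u_x=1$ for all $x$. Perform $\lceil\log_2(200K)\rceil$ rounds of $2n_0$ steps, idling if $U=\emptyset$. In each round:
>
> 1. Draw $a_1,\dots,a_m$ independently and uniformly from $U$.
> 2. For $p=1,\dots,n_0$, draw $(i_p,j_p)$ uniformly from $[m]\times\{1,2\}$. Pull $a_{i_p}$ twice, and let $O_p$ be half the squared difference of the responses.
> 3. Put $\hat v_{i,j}=\frac{2m}{n_0}\sum_pO_p\mathbf 1\{i_p=i,\ j_p=j\}$.
> 4. For each $x\in U$ with $xx^\top\in\mathrm{span}\{a_ia_i^\top\}$, choose $c$ to minimize $\beta_x=(\sum_ic_i^2\hat v_{i,1}^2)^{1/2}$ subject to $\sum_ic_ia_ia_i^\top=xx^\top$, breaking ties by a fixed rule. Put $\hat v_x=\sum_ic_i\hat v_{i,2}$. If $\beta_x<\hat v_x$, set $u_x=2\rho\hat v_x$ and remove $x$ from $U$.
>
> **Output:** $u$.

**Theorem 3.1.** Algorithm 1 occupies an interval $I$ of $N$ steps. With probability at least $0.99$, for every $x\in\mathcal X$,
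$$\sigma_{x,t}^2\le u_x\le3\rho^2\sigma_{x,t}^2\quad\text{for all }t\ge1, \tag{3}$$
$$\Lambda u_x\le S_x(I). \tag{4}$$

The proof is in App. B. The slack $\rho^2$ in (3) will enter our final bound only through logarithms. Property (4) is what gives the linear dependence on $\rho$.

## 4 Adaptive Experimentation with Covariates Under Drift

### 4.1 Linear Estimation with Drifting Noise

For a finite set of targets $\mathcal W\subset\mathbb R^d$ and a positive vector $v\in\mathbb R^{\mathcal X}$, define
$$\mathcal C(\mathcal W)=\{\mu\ge0:A(\mu)\succeq ww^\top\ \ \forall w\in\mathcal W\},\qquad q(\mathcal W,v)=\min_{\mu\in\mathcal C(\mathcal W)}\langle\mu,v\rangle .$$
For $A\succ0$, the condition $A\succeq ww^\top$ is equivalent to $\|w\|_{A^{-1}}\le1$. Positive vectors are dense in $\mathcal C(\mathcal W)$, so the substitution $\lambda_x\propto\mu_xv_x$ gives
$$q(\mathcal W,v)=\inf_\lambda\max_{w\in\mathcal W}\|w\|^2_{(\sum_x\lambda_xxx^\top/v_x)^{-1}},\qquad q\big(\mathcal W^*,S([1,T])\big)=T\psi^*(\bar\Sigma_T). \tag{5}$$

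In these coordinates the variances act as a linear cost, so we can choose $\mu$ by online mirror descent. The next lemma supplies cost estimates for all arms from a single observation.

**Lemma 4.1.** Let $\phi_x\in\mathbb R^M$ and $\pi_x>0$ for $x\in\mathcal X$, with $\sum_x\pi_x<2^J\min_x\pi_x$. One can construct $s\ge0$ with $\sum_xs_x\le1$, and coefficients $k(x,x')$, such that for all $x,x'$,
$$\phi_x=\sum_{x''}k(x,x'')\phi_{x''},\qquad|k(x,x')|\le2MJs_{x'},\qquad\sum_{x''}\pi_{x''}k(x'',x')^2\le2MJ\pi_{x'}s_{x'} .$$

A small cost $\langle\mu,v\rangle$ does not finish the job, because the sampling rule $\lambda_x\propto\mu_xv_x$ requires the unknown current variances. We instead choose $\lambda$ using a second set of weights, which favors the targets whose estimates have been noisiest so far. Below, $D(\pi\|\pi')=\sum_x\big(\pi_x\log(\pi_x/\pi'_x)-\pi_x+\pi'_x\big)$, and products and quotients of vectors are coordinatewise.

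> **Algorithm 2 (TRACK).** **Input:** targets $\mathcal W$ and an integer $n\ge N$. Each stage is padded to exactly $n$ steps by idling.
>
> **Stage 1.** Obtain $u$ from Algorithm 1.
>
> **Stage 2.** Take a G-optimal design $g$ for $\{x/\sqrt{u_x}\}$ with at most $M+1$ support points. Pull each $x$ exactly $\lceil g_xn/2\rceil$ times. Let $\hat\theta_0$ be the least squares estimate with weights $1/u_x$.
>
> **Stage 3.** Set
> $$G=10^{-6}n^2,\qquad q_u=q(\mathcal W,u),\qquad P=\min\{G/\Lambda,\ 3\rho^2q_u\},\qquad b=2^{11}dP,$$
> $$\mathcal D=\Big\{\pi:\ \pi/u\in\mathcal C(\mathcal W),\ \ \min_x\pi_x\ge\frac{q_u}{3\rho^2K},\ \ \sum_x\pi_x\le2P\Big\}.$$
> Reject if $\mathcal D=\emptyset$. Otherwise choose $\pi_1\in\mathcal D$ and set $H_w=0$ for all $w\in\mathcal W$. For $t=1,\dots,n$, counted from the start of this stage:
>
> 1. Put $\mu_t=\pi_t/u$ and $A_t=A(\mu_t)$. Let $p_t$ be the distribution on $\mathcal W$ with $p_{t,w}\propto2^{H_w}$. Obtain $(s_t,k_t)$ from Lemma 4.1 applied to $\pi_t$ and $\phi_x=\mathrm{vech}(xx^\top)/u_x$.
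> 2. Draw $x_t$ from the distribution
> $$\lambda_{t,x}\ \propto\ s_{t,x}+\mu_{t,x}\sum_wp_{t,w}(w^\top A_t^{-1}x)^2+\frac{\mu_{t,x}u_x}{2P}+\frac{\mu_{t,x}\|x\|^2_{A_t^{-1}}}d. \tag{6}$$
> 3. With $r_t=y_t-x_t^\top\hat\theta_0$, compute
> $$\xi_t=\frac{\mu_{t,x_t}r_t}{\lambda_{t,x_t}}A_t^{-1}x_t,\qquad\hat f_{t,x}=\frac{k_t(x,x_t)\,r_t^2}{\lambda_{t,x_t}u_{x_t}} .$$
> 4. Increase each $H_w$ by $h_{t,w}=\min\{1,(w^\top\xi_t)^2/b\}$.
> 5. With $\gamma=2^{-11}/(MJ)$, set $\pi_{t+1}=\arg\min_{\pi\in\mathcal D}D(\pi\,\|\,\pi_te^{-\gamma\hat f_t})$.
>
> **Output:** reject if $\max_wH_w>3100\,G/b$. Otherwise accept and return $\hat\theta=\hat\theta_0+\frac1n\sum_t\xi_t$.

**Theorem 4.1.** Let $\mathcal W$ be a nonempty set of at most $|\mathcal Z|^2$ nonzero vectors, and let $I$ be the interval of $3n$ steps used by Algorithm 2. Conditionally on the history before $I$:

(a) For each $w\in\mathcal W$, the probability of accepting with $|w^\top(\hat\theta-\theta^*)|>1$ is at most $0.03$.

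(b) If $q(\mathcal W,S(I))\le10^{-6}n^2$, the probability of rejecting is at most $0.03$.

Both results of this subsection are proved in App. C.

### 4.2 Optimal Sample Complexities

Constant sequences satisfy (1). By Theorem 4.1 of [1], a bound expressed through $\bar\Sigma_T$ must therefore contain a term of order $\psi^*(\bar\Sigma_T)\log(1/\delta)$. That lower bound treats the variances as known, and [1] asks for one that accounts for not knowing them. We give a worst-case bound of this kind for every polynomial level of drift.

**Theorem 4.2.** For every $p\ge1$ there are $c_p,d_p>0$ with the following property. Let $d\ge d_p$ and $1\le\rho\le d^p$, and fix either objective. There are sets $\mathcal X,\mathcal Z\subset\mathbb R^d$, with $|\mathcal Z|\le2$ and $\log K\le c_p^{-1}\log^2d$, such that every $0.1$-PAC algorithm has a Gaussian instance satisfying (1) on which $\Delta=1$, $\psi^*(\bar\Sigma_T)\le1$ for all $T$, and
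$$\mathbb P\left(\tau>\frac{c_p\,\rho d^2}{\log^9(2\rho)}\right)\ge\frac12 .$$

**Remark 4.1.** The construction, given in App. D.1, hides a nearly noiseless pair of arms. Since variances are quadratic in the arm, this pair leaves a trace in the average variances of other arms. We choose $\Sigma_t$ at random so that the trace is visible only through rare events.

### 4.3 Adaptive Designs with Unknown Drifting Variance

Put $J_0=1+\lceil\log_2(4\cdot10^7\rho^2)\rceil$ and $R_\ell=\lceil11\log(8\ell^2J_0|\mathcal Z|^2/\delta)\rceil$.

> **Algorithm 3 (D-RAGE).** Run Algorithm 1 a total of $R_1$ times, and let $\bar u$ be the coordinatewise median of the outputs. Set $\mathcal Z_1=\mathcal Z$. For $\ell=1,2,\dots$, while $|\mathcal Z_\ell|>1$ (BAI) or $\mathcal Z_\ell\ne\emptyset$ (LS):
>
> 1. Set $\epsilon_\ell=2^{-\ell}$. Let $\mathcal W_\ell=\{(z'-z)/\epsilon_\ell:z\ne z'\in\mathcal Z_\ell\}$ for BAI, and $\mathcal W_\ell=\{z/\epsilon_\ell:z\in\mathcal Z_\ell\}$ for LS.
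> 2. Set $n_\ell=\max\{N,\lceil q(\mathcal W_\ell,\bar u)/(3\rho^2)\rceil\}$. For $n=n_\ell,2n_\ell,4n_\ell,\dots$, make an *attempt* consisting of $R_\ell$ consecutive calls to TRACK$(\mathcal W_\ell,n)$. Stop at the first *successful* attempt, meaning one in which at least half of the calls accept.
> 3. Let $\hat m(w)$ be the median of $w^\top\hat\theta$ over the accepting calls of that attempt.
> 4. For BAI, remove $z$ if $\hat m((z'-z)/\epsilon_\ell)>1$ for some other $z'\in\mathcal Z_\ell$. For LS, remove $z$ if $|\epsilon_\ell\hat m(z/\epsilon_\ell)-\alpha|>\epsilon_\ell$, and classify it by the sign of this difference. The remaining items form $\mathcal Z_{\ell+1}$.
>
> **Output:** the remaining item (BAI), or the items classified above $\alpha$ (LS).

**Theorem 4.3 (main result).** Fix either objective and $\delta\in(0,1)$, and let $L=\lceil\log_2(4/\Delta)\rceil$. With probability at least $1-\delta$, Algorithm 3 returns the correct answer and satisfies $\tau\le T$ for every integer $T$ such that
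$$T\ \ge\ C\,L\,\log\!\Big(\frac{2|\mathcal Z|L\log(4\rho)}\delta\Big)\Big[\psi^*(\bar\Sigma_T)+\rho d^2\log^3(2\rho K|\mathcal Z|)\Big].$$
Here $C$ is an absolute constant. Such a $T$ exists, since $\psi^*(\bar\Sigma_T)\le\rho\,\psi^*(\Sigma_1)$.

**Remark 4.2.** On the instances of Theorem 4.2 this bound is $\tilde O(\rho d^2)$, so the two theorems agree up to logarithmic factors. In the stationary case, $\kappa$ disappears and $\sigma_{\min},\sigma_{\max}$ need not be known. When $\kappa$ is small, the additive term in (2) can be better than ours by logarithmic factors. In the setting of [1], alternating the two algorithms at confidence $\delta/2$ attains the smaller bound up to a constant.

**Algorithm Overview.** Each call to TRACK competes with the best design for its own time window, and reports whether it achieved the required accuracy. Because the cost in (5) is linear, a design that is cheap on average over an attempt is cheap in most of its windows. Medians then raise constant confidence to $1-\delta$. The proof is in App. D.2.

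## 5 Conclusion

Up to logarithmic factors, drifting quadratic variances add $\rho d^2$ samples to the known-variance complexity of the time-averaged problem. For polynomially bounded $\rho$, this cost cannot be reduced in the worst case. The results are theoretical, and we have not optimized constants or logarithms. We leave open the cases in which $\rho$ is unknown or $\Sigma_t$ reacts to the learner's past actions.

## A Technical Preliminaries

**Proposition A.1.** Let $r=a+\eta$, where $a$ is a constant and $\eta$ is centered and strictly sub-Gaussian. Put $\omega=\mathbb Er^2$. Then $\mathbb Er^{2k}\le2\,k!\,(4\omega)^k$ for integers $k\ge1$. In particular $\mathbb Er^4\le64\omega^2$, and
$$\mathbb Ee^{sr^2}\le1+s\omega+64s^2\omega^2\qquad\text{whenever }|s|\omega\le1/8 .$$

*Proof.* With $\sigma^2=\mathbb E\eta^2$, the sub-Gaussian moment bound [19, Thm. 2.1] is $\mathbb E\eta^{2k}\le2k!(2\sigma^2)^k$. Apply Minkowski's inequality and $(|a|+\sigma)^2\le2\omega$. The last claim follows by summing the exponential series. ∎

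**Proposition A.2** (Bernstein's inequality, [19, Thm. 2.10]). Let $Z_p$ be independent, with $\sum_p\mathbb E|Z_p|^k\le\frac{k!}2VB^{k-2}$ for all integers $k\ge2$. Then $|\sum_p(Z_p-\mathbb EZ_p)|\le\sqrt{2Vs}+Bs$ with probability at least $1-2e^{-s}$.

**Proposition A.3** ([20] and Carathéodory's theorem). Every finite spanning set $\mathcal V\subset\mathbb R^d$ carries a distribution $g$, supported on at most $M+1$ points, with $\max_{v\in\mathcal V}\|v\|^2_{(\sum_{v'}g_{v'}v'v'^\top)^{-1}}=d$.

**Proposition A.4** ([21, Lemma 11.3]). Let $\mathcal D$ be a compact convex set of positive vectors, let $\tilde\pi>0$, and let $\pi'$ minimize $D(\cdot\|\tilde\pi)$ over $\mathcal D$. Then $D(\pi\|\pi')\le D(\pi\|\tilde\pi)$ for all $\pi\in\mathcal D$.

**Proposition A.5** (Campbell's formula, [22]). For $\beta\in(0,1)$, let $(w_l)$ be a Poisson process on $(0,\infty)$ with intensity $\frac\beta{\Gamma(1-\beta)}w^{-1-\beta}dw$. Let $(Y_l)$ be bounded nonnegative i.i.d. marks, independent of the process. Then $\sum_lw_lY_l$ is finite almost surely, and $\mathbb Ee^{-s\sum_lw_lY_l}=\exp(-s^\beta\,\mathbb EY_1^\beta)$ for $s\ge0$.

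## B Proofs of Variance Estimation

*Proof of Theorem 3.1.* Fix a round with $U\neq\emptyset$ and condition on the history before it. Let $\omega_{x,p}$ be the average of $\sigma^2_{x,t}$ over the two times in pair $p$. Put
$$v_x=\frac1{n_0}\sum_p\omega_{x,p},\qquad v'_x=\frac2{n_0}\sum_{p:\,j_p=2}\omega_{x,p}.$$
The numbers $v_x$ do not depend on the draws made in the round. By (1),
$$\omega_{x,p}\le\rho v_x,\qquad\sum_p\omega_{x,p}^2\le\rho n_0v_x^2. \tag{7}$$

**Concentration.** Call the round *good* if
$$|\hat v_{i,1}-v_{a_i}|\le v_{a_i}/8,\qquad|v'_x-v_x|\le v_x/8,\qquad|\hat v_x-v'_x|\le\beta_x/8 \tag{8}$$
for all $i$ and all $x$ treated in step 4. We treat the three inequalities separately.

By Hoeffding's inequality and (7), the second fails for a given $x$ with probability at most $2e^{-n_0/(128\rho)}$.

For the third, condition on the arms $a_i$, on all labels $j_p$, and on $(i_p,O_p)$ for the pairs with $j_p=1$. This fixes $c$. Now $\hat v_x$ is the sum of the independent variables $Z_p=\frac{2m}{n_0}c_{i_p}O_p$ over the pairs with $j_p=2$. Its mean is $v'_x$, because $\sum_ic_i\omega_{a_i,p}=\omega_{x,p}$.

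Given $i_p=i$, the variable $O_p$ is the square of a centered strictly sub-Gaussian variable of variance $\omega_{a_i,p}$. Put $\tilde\beta^2=\sum_ic_i^2v_{a_i}^2$. By Proposition A.1 and (7), Proposition A.2 applies with
$$V=256\,m\rho\tilde\beta^2/n_0,\qquad B=8m\rho\tilde\beta/n_0 .$$
Hence $|\hat v_x-v'_x|\le\tilde\beta/10$, except with probability $2e^{-c_1n_0/(m\rho)}$ for an absolute constant $c_1>0$.

The same calculation with $Z_p=\frac{2m}{n_0}O_p\mathbf 1\{i_p=i,j_p=1\}$, conditioning only on the arms and using $v_{a_i}$ in place of $\tilde\beta$, proves the first inequality of (8). That inequality gives $\tilde\beta\le\frac87\beta_x$, so $\tilde\beta/10\le\beta_x/8$ and the third inequality follows.

We have $m\le10K^2$ and $n_0/(m\rho)\ge C_0J^2/5$. For large $C_0$, a union bound shows that all rounds are good with probability at least $0.995$.

**Accuracy.** Suppose $x$ is removed in a good round. Then $|\hat v_x-v'_x|\le\hat v_x/8$, so $\frac79v_x\le\hat v_x\le\frac97v_x$. Thus $\rho v_x\le u_x\le3\rho v_x$, and (1) gives (3). Moreover,
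$$S_x(I)\ge2n_0v_x\ge\frac{2n_0u_x}{3\rho}\ge\Lambda u_x,$$
which is (4).

**Progress.** Say that $x$ is *well represented* if $xx^\top=\sum_ic_ia_ia_i^\top$ for some $c$ with $\sum_ic_i^2v_{a_i}^2\le v_x^2/4$. In a good round such an arm has $\beta_x\le\frac9{16}v_x$ and $\hat v_x\ge\frac78v_x-\frac9{128}v_x>\beta_x$. It is therefore removed.

Draw one more uniform arm $a_{m+1}$ from $U$. Let $F$ be the matrix with rows $F_i=\mathrm{vech}(a_ia_i^\top)^\top/v_{a_i}$ for $i\le m+1$. Let $\Pi$ be the orthogonal projection onto its column space, and put $h=\Pi_{m+1,m+1}$. Since $\mathrm{tr}\,\Pi\le M$, exchangeability gives $\mathbb Eh\le M/(m+1)$. Hence $\mathbb P(h>1/5)\le1/2$.

If $h\le1/5$, the identities $\Pi F=F$ and $\Pi^2=\Pi$ give
$$F_{m+1}=\sum_{i\le m}\frac{\Pi_{m+1,i}}{1-h}F_i,\qquad\sum_{i\le m}\Big(\frac{\Pi_{m+1,i}}{1-h}\Big)^2=\frac h{1-h}\le\frac14 .$$
So $a_{m+1}$ is well represented. In expectation, then, at least half of $U$ is well represented.

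It follows that $\mathbb E[\,|U|\,\mathbf 1\{\text{all rounds so far are good}\}]$ at least halves in each round. After the last round it is at most $1/200$. Thus, with probability at least $0.99$, all rounds are good and $U$ ends empty. ∎

## C Proofs of Linear Estimation

### C.1 Construction of the Cost Estimates

*Proof of Lemma 4.1.* Set $U_1=\mathcal X$. For nonempty $U_j$, write $\pi(U_j)=\sum_{x\in U_j}\pi_x$ and define
$$Q_j=\sum_{x\in U_j}\pi_x\phi_x\phi_x^\top,\qquad h_j(x)=\phi_x^\top Q_j^+\phi_x,\qquad U_{j+1}=\Big\{x\in U_j:h_j(x)>\frac{2M}{\pi(U_j)}\Big\},$$
where $Q_j^+$ is the pseudoinverse. Since $\sum_{x\in U_j}\pi_xh_j(x)\le M$, we have $\pi(U_{j+1})\le\pi(U_j)/2$. At most $J$ of the sets are therefore nonempty. Put
$$s_x^{(j)}=\frac{\pi_x}2\Big(\frac1{\pi(U_j)}+\frac{h_j(x)}M\Big)\mathbf 1\{x\in U_j\},\qquad s=\frac1J\sum_js^{(j)} .$$
Each $s^{(j)}$ has mass at most one, and so does $s$.

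For $x\in U_j\setminus U_{j+1}$, define $k(x,x')=\pi_{x'}\phi_x^\top Q_j^+\phi_{x'}\mathbf 1\{x'\in U_j\}$. The first claim holds because $\phi_x$ lies in the range of $Q_j$. For $x'\in U_j$, the Cauchy–Schwarz and AM–GM inequalities give
$$|k(x,x')|\le\pi_{x'}\sqrt{\frac{2Mh_j(x')}{\pi(U_j)}}\le\sqrt2Ms^{(j)}_{x'}\le2MJs_{x'} .$$
Finally, enlarging each sum over $U_j\setminus U_{j+1}$ to a sum over $U_j$ gives
$$\sum_x\pi_xk(x,x')^2\le\sum_{j:\,x'\in U_j}\pi_{x'}^2h_j(x')\le2MJ\pi_{x'}s_{x'}.\qquad∎$$

### C.2 Analysis of TRACK

*Proof of Theorem 4.1.* Write $S=S(I)$ and $e=\theta^*-\hat\theta_0$.

**The first two stages.** Suppose (3) and (4) hold. Stage 2 needs at most $n/2+M+1\le n$ pulls. Let $V=\sum_tx_tx_t^\top/u_{x_t}$ be its weighted design matrix. By (3) and Proposition A.3, $x^\top e$ is centered and sub-Gaussian with variance proxy at most $x^\top V^{-1}x\le2du_x/n$. With probability at least $0.99$, for all $x$,
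$$(x^\top e)^2\le4d\log(200K)\,u_x/n\le\Lambda u_x/n .$$
These events together fail with probability at most $0.02$. From now on, condition on an outcome of the first two stages for which they hold.

Index time within Stage 3, and let $\mathbb E_t$ denote expectation given the history before step $t$. Given also $x_t=x$, the residual $r_t$ has mean $x^\top e$ and second moment $\omega_{t,x}=x^\top(\Sigma_t+ee^\top)x$. Using $n\ge\Lambda$ and (4), applied to the interval of Stage 1,
$$\omega_{t,x}\le2u_x,\qquad\sum_{t=1}^n\omega_{t,x}\le\sum_{t=1}^n\sigma_{x,t}^2+\Lambda u_x\le S_x. \tag{9}$$

Every $\pi\in\mathcal D$ satisfies $\sum_x\pi_x/\min_x\pi_x\le18\rho^4K<2^J$, so Lemma 4.1 applies. Also $\|w\|_{A_t^{-1}}\le1$ for all $w\in\mathcal W$. Each of the four terms in (6) therefore has total mass at most one, and $\lambda_{t,x}$ is at least a quarter of each of them.

**Moments of the increments.** We have $\mathbb E_t\xi_t=A_t^{-1}A_te=e$. Fix $w$, and put
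$$c_x=\frac{\mu_{t,x}w^\top A_t^{-1}x}{\lambda_{t,x}},\qquad V_{t,w}=\mathbb E_t(w^\top\xi_t)^2=\sum_x\lambda_{t,x}c_x^2\omega_{t,x}.$$
The last two terms of (6) give $\lambda_{t,x}^2\ge\mu_{t,x}^2u_x\|x\|^2_{A_t^{-1}}/(32dP)$. By Cauchy–Schwarz and (9), $c_x^2\omega_{t,x}\le64dP$. Proposition A.1 then yields $\mathbb E_t(w^\top\xi_t)^4\le2^{12}dPV_{t,w}=2bV_{t,w}$. Since $z-z^2/4\le\min\{1,z\}\le z$ for $z\ge0$,
$$\frac{V_{t,w}}{2b}\le\mathbb E_th_{t,w}\le\frac{V_{t,w}}b. \tag{10}$$
The second term of (6) gives
$$\sum_wp_{t,w}V_{t,w}\le4\langle\mu_t,\omega_t\rangle. \tag{11}$$
The definitions of $P$ and $\Lambda$ also imply $G/b\ge\max\{1,\log|\mathcal W|\}$.

**Proof of (a).** We may assume $\mathcal D\ne\emptyset$. Let $\nu$ be the first step after which $H_w>3100G/b$, or $n$ if there is no such step. By (10) and optional stopping,
$$\mathbb E\Big(\sum_{t\le\nu}w^\top(\xi_t-e)\Big)^2\le\mathbb E\sum_{t\le\nu}V_{t,w}\le2b\Big(\frac{3100G}b+1\Big)\le6202\,G .$$
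On acceptance, $\nu=n$ and the sum on the left equals $n\,w^\top(\hat\theta-\theta^*)$. Chebyshev's inequality bounds the conditional probability in (a) by $6202G/n^2<0.01$. Adding $0.02$ proves (a).

**Proof of (b): the comparator.** Let $\mu^*$ attain $q_S:=q(\mathcal W,S)\le G$. By (3), $nu/\rho^2\le S\le3nu$, and hence $nq_u/\rho^2\le q_S\le3nq_u$. It follows that $\langle\mu^*,u\rangle\le\rho^2q_S/n\le3\rho^2q_u$. By (4), we also have $\langle\mu^*,u\rangle\le G/\Lambda$. Thus $q_u\le\langle\mu^*,u\rangle\le P$.

The vector $\pi^\circ_x=\mu_x^*u_x+q_u/(3\rho^2K)$ therefore belongs to $\mathcal D$. Put $f_t=\omega_t/u\in[0,2]^{\mathcal X}$. By (9),
$$\sum_t\langle\pi^\circ,f_t\rangle\le q_S+\frac{nq_u}{\rho^2}\le2G. \tag{12}$$
Also $\pi^\circ_x/\pi_{1,x}\le2^J$ for every $x$, so $D(\pi^\circ\|\pi_1)\le4PJ$.

**Proof of (b): the cost of the designs.** The cost $f_{t,x}$ is linear in $\phi_x$, so Lemma 4.1 gives $\mathbb E_t\hat f_t=f_t$. It also gives $|k_t(x,x')|/\lambda_{t,x'}\le8MJ$. Proposition A.1 therefore applies conditionally on each value of $x_t$, and
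$$\mathbb E_te^{-\gamma\hat f_{t,x}}\le1-\gamma f_{t,x}+64\gamma^2\sum_{x'}\frac{k_t(x,x')^2f_{t,x'}^2}{\lambda_{t,x'}} .$$
Multiply by $\pi_{t,x}$ and sum over $x$. The last claim of Lemma 4.1 and $f_{t,x'}^2\le2f_{t,x'}$ yield
$$\mathbb E_t\sum_x\pi_{t,x}\big(e^{-\gamma\hat f_{t,x}}-1\big)\le(-\gamma+2^{10}MJ\gamma^2)\langle\pi_t,f_t\rangle=-\frac\gamma2\langle\mu_t,\omega_t\rangle .$$
By Proposition A.4,
$$D(\pi^\circ\|\pi_{t+1})\le D(\pi^\circ\|\pi_t)+\gamma\langle\pi^\circ,\hat f_t\rangle+\sum_x\pi_{t,x}\big(e^{-\gamma\hat f_{t,x}}-1\big).$$
The comparator $\pi^\circ$ is deterministic under our conditioning. Taking expectations, summing over $t$ and using (12), we obtain
$$\mathbb E\sum_t\langle\mu_t,\omega_t\rangle\le\frac{8PJ}\gamma+4G=2^{14}MJ^2P+4G\le5G. \tag{13}$$

**Proof of (b): acceptance.** Since $2^h\le1+h$ on $[0,1]$, step $t$ increases $\log\sum_w2^{H_w}$ by at most $\sum_wp_{t,w}h_{t,w}$. By (10), (11) and (13), the final values satisfy
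$$(\log2)\,\mathbb E\max_wH_w\le\log|\mathcal W|+\frac{20G}b\le\frac{21G}b .$$
So $\mathbb E\max_wH_w\le31G/b$. By Markov's inequality, the conditional probability of rejection is at most $0.01$. Adding $0.02$ proves (b). ∎

## D Proofs of Best-Arm and Level-Set Identification

### D.1 Lower Bound

*Overview of the Proof.* Arms will be indexed by words of length $k$, one of which is hidden. The variance of an arm will be a random quadratic form in the vector $\chi\in\{0,1\}^k$ that marks its disagreements with the hidden word. Lemma D.1 builds a form with a fractional moment that does not change under a few agreements. Lemma D.2 converts this into near equality of distributions.

Apart from the problem parameters, notation in this subsection is local. Let $\chi^{(s)}$ consist of $s$ zeros followed by $k-s$ ones. A random quadratic form on $\mathbb R^k$ is *admissible* if it is positive semidefinite and its law is invariant under permutations of the coordinates.

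**Lemma D.1.** For each integer $j\ge2$ there is $C_j\ge2j$ with the following property. If $0<\epsilon\le1/C_j$ and $k\ge C_j/\epsilon$ is even, there is an admissible form $B$, taking finitely many values, such that:

(i) $B(\chi^{(0)})$ and $B(\chi^{(1)})$ have the same law;

(ii) $\mathbb E[B(\chi^{(s)})^{1-\epsilon}]$ is the same for $s=0,\dots,j$;

(iii) $1/(2k)\le B(\chi)\le C_jk^2$ for all nonzero $\chi\in\{0,1\}^k$.

*Proof.* Implicit constants depend only on $j$, and $C_j$ is chosen last.

**Step 1: vectors that surround the origin.** Let $f(x)=(1+x^2)\log(1+x^2)$, and let $\mathcal L$ be the operator $\mathcal Lf(x)=\frac12(f(x+1)+f(x-1))-f(x)$. For $c\in\mathbb Z$ put
$$g(c)=\big(\mathcal L^if(c)\big)_{i=2}^j\in\mathbb R^{j-1}.$$
The derivative $f'''(x)=4x/(1+x^2)+8x/(1+x^2)^2$ is rational and asymptotic to $4/x$. Hence, for each $i\ge3$, $f^{(i)}(x)$ is asymptotic to a nonzero multiple of $x^{2-i}$ as $|x|\to\infty$. The mean value theorem for differences gives $\mathcal L^if(c)=2^{-i}f^{(2i)}(c')$ for some $c'$ with $|c'-c|\le i$.

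The coordinates of $g$ are therefore summable over $\mathbb Z$. They are linearly independent, since they decay at different rates. Each sums to zero, because the sum telescopes to differences of order $2i-1\ge3$, which vanish at infinity.

If $\langle a,g(c)\rangle\ge0$ for all $c$, these numbers must all be zero, and so $a=0$. By the supporting hyperplane theorem, $0$ is interior to the convex hull of the vectors $g(c)$. Consequently there are a finite set $\mathcal I\subset\mathbb Z$ and $r>0$, depending only on $j$, such that $\mathrm{conv}\{g(c):c\in\mathcal I\}$ contains the ball of radius $r$ about $0$.

**Step 2: matching the first two laws.** For $c\in\mathcal I$, let $\varsigma\in\{\pm1\}^k$ be uniform subject to $\sum_i\varsigma_i=0$. Define
$$B_c(\chi)=\frac1k\sum_i\chi_i^2+\Big(\frac ck\sum_i\chi_i+\sum_i\varsigma_i\chi_i\Big)^2 .$$
Then $B_c(\chi^{(0)})=v_0:=1+c^2$. The variable $B_c(\chi^{(1)})$ is uniform on two, possibly equal, values $v_\pm\in[1/2,O(1)]$.

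For $v>0$ and $h\in[0,4]$, also define the deterministic form
$$E_{v,h}(\chi)=v\Big[\frac{1+h}k\sum_i\chi_i^2-h\Big(\frac1k\sum_i\chi_i\Big)^2\Big]\ \ge\ \frac vk\sum_i\chi_i^2 .$$
It satisfies $E_{v,h}(\chi^{(s)})=v(1-s/k)(1+hs/k)$. As $h$ varies, the ratio of its values at $s=1$ and $s=0$ covers $[1-1/k,1+1/k]$.

For each sign, join $v_\pm$ to $v_0$ by a geometric sequence $v_{\pm,0}=v_\pm,\dots,v_{\pm,n}=v_0$, with $n=O(k)$ and ratio in this interval. For each consecutive pair, choose a form $E_{v,h}$ with value $v_{\pm,l}$ at $\chi^{(0)}$ and value $v_{\pm,l+1}$ at $\chi^{(1)}$.

Let $\nu_c$ be the finite measure consisting of the law of $B_c$ plus an atom of mass $1/2$ at each chosen form. The images of $\nu_c$ under evaluation at $\chi^{(0)}$ and at $\chi^{(1)}$ are both equal to $\frac12\sum_\pm\sum_{l=0}^n\delta_{v_{\pm,l}}$.

**Step 3: matching fractional moments.** Let $\Gamma_c\in\mathbb R^{j-1}$ collect the forward differences of orders $2,\dots,j$, at $s=0$, of
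$$s\mapsto\int B(\chi^{(s)})^{1-\epsilon}\,d\nu_c(B).$$
Each deterministic form contributes $O(k^{-2})$, since its integrand is a function of $s/k$ whose first $j$ derivatives are uniformly bounded on $[0,1/2]$. Together these forms contribute $O(1/k)$.

The first $j$ signs of $\varsigma$ are within total variation $O(1/k)$ of independent signs. Let $(X_s)$ be a simple random walk started at $0$, and put $F(x)=(1+x^2)^{1-\epsilon}$. For $s\le j$,
$$\mathbb E\big[B_c(\chi^{(s)})^{1-\epsilon}\big]=\mathbb EF(c+X_s)+O(1/k)=(\mathrm{Id}+\mathcal L)^sF(c)+O(1/k).$$
The $i$th forward difference of the main term at $s=0$ is $\mathcal L^iF(c)$. On bounded sets, $F(x)=1+x^2-\epsilon f(x)+O(\epsilon^2)$. Since $\mathcal L^2$ annihilates quadratics,
$$-\Gamma_c/\epsilon=g(c)+O\big(\epsilon+1/(k\epsilon)\big).$$

For large $C_j$ the error has norm less than $r$. No hyperplane can then strictly separate $0$ from the vectors $-\Gamma_c/\epsilon$. So $\sum_{c\in\mathcal I}t_c\Gamma_c=0$ for some convex weights $t_c$.

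Let the law of $B$ be proportional to $\sum_ct_c\nu_c$. Step 2 gives (i), so the first difference of the moment sequence vanishes at $0$. The differences of orders $2,\dots,j$ vanish by the choice of weights, which gives (ii). The formulas for $B_c$ and $E_{v,h}$ give (iii). ∎

**Lemma D.2.** Fix $j\ge2$. For all sufficiently large $\rho$, there are $k=O(\log\rho)$ with $k>j$, a number $q_0>0$, and an admissible form $Q$ on $\mathbb R^k$ such that:

(i) $q_0\le Q(\chi)\le\rho q_0$ for all nonzero $\chi\in\{0,1\}^k$;

(ii) the total variation distance $\mathsf t_s$ between the laws of $Q(\chi^{(s)})$ and $Q(\chi^{(0)})$ satisfies $\mathsf t_1=0$, and $\mathsf t_s=O(\rho^{-1}\log^5\rho)$ for $s\le j$.

The implicit constants depend only on $j$.

*Proof.* Put $\epsilon=1/\log\rho$ and $\beta=1-\epsilon\ge1/2$. Let $k$ be the least even integer that is at least $C_j\log\rho$. Mark the Poisson process of Proposition A.5 with independent copies $B_l$ of the form from Lemma D.1. Set
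$$\tilde Q=\sum_lw_lB_l,\qquad W=\sum_lw_l .$$
By Proposition A.5 and Lemma D.1(ii), the variables $\tilde Q(\chi^{(s)})$ have the same law for all $s\le j$.

Put $w_-=\log^{-2}\rho$ and $w_+=\rho w_-/(2C_jk^3)$. Let $Q$ have the law of $\tilde Q$ conditioned on $W\in[w_-,w_+]$. Lemma D.1(iii) gives (i) with $q_0=w_-/(2k)$.

Since $\mathbb Ee^{-sW}=e^{-s^\beta}$, Markov's inequality gives
$$\mathbb P(W<w_-)\le e\cdot e^{-w_-^{-\beta}}\le\frac e\rho,\qquad\mathbb P(W>w_+)\le\frac{1-e^{-w_+^{-\beta}}}{1-e^{-1}}\le2w_+^{-\beta}\le\frac{2e}{w_+} .$$
The last step uses $w_+^\epsilon\le\rho^\epsilon=e$. Conditioning thus changes each law by $O(\rho^{-1}\log^5\rho)$ in total variation, which bounds $\mathsf t_s$ for $s\le j$.

By Lemma D.1(i), the variables $\tilde Q(\chi^{(0)})$ and $\tilde Q(\chi^{(1)})$ have the same law *given all the weights* $w_l$. The conditioning event depends only on these weights, so $\mathsf t_1=0$ exactly. ∎

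*Proof of Theorem 4.2.* Implicit constants depend only on $p$. Put $j=\lceil p\rceil+2$. If $\rho$ is large enough for Lemma D.2, take $k$ and $Q$ from that lemma. Otherwise $\rho=O(1)$, and we take $k=2$, $q_0=1$ and $Q(\chi)=\chi_1^2+\chi_2^2-\chi_1\chi_2$. This form equals $1$ on every nonzero binary vector.

**The arms.** Let $m=\lfloor(d-1)/k\rfloor$. Choose orthonormal vectors $e_0$ and $e_{i,c}$ for $i\in[k]$ and $c\in[m]$. The main arms are
$$x_{b,\pm}=\pm e_0+\sum_{i=1}^ke_{i,b_i},\qquad b\in[m]^k .$$
Let $V$ be their span. Add an orthonormal basis of $V^\perp$ as auxiliary arms. Then $\mathcal X$ spans $\mathbb R^d$ and $\log K=O(\log^2d)$.

Let $\iota>0$ be a small number, chosen below. For BAI take $\mathcal Z=\{0,e_0/\iota\}$. For LS take $\mathcal Z=\{e_0/\iota\}$ and $\alpha=0$.

**The instances.** Let $\theta^*=\pm\iota e_0$. The two signs have different correct answers, and $\Delta=1$ for both.

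For a hidden word $a\in[m]^k$, define a linear map $\chi_a$ by $\chi_a(x)_i=\sum_{c\ne a_i}e_{i,c}^\top x$. Then $\chi_a(x_{b,\pm})_i=\mathbf 1\{b_i\ne a_i\}$. Draw independent copies $Q_t$ of $Q$. For $x=x'+x''$ with $x'\in V$ and $x''\in V^\perp$, define $\Sigma_t\succeq0$ by
$$x^\top\Sigma_tx=Q_t(\chi_a(x'))+\iota^2(e_0^\top x')^2+\|x''\|^2 .$$
Let the noise be Gaussian given $(\Sigma_t)$. The arms $x_{a,\pm}$ always have variance $\iota^2$, and the auxiliary arms always have variance $1$. Every other arm has variance in $[\iota^2+q_0,\iota^2+\rho q_0]$. Hence every realization satisfies (1).

Place mass $1/(2\iota^2)$ on each of $x_{a,\pm}$. The resulting $\mu$ has $A(\mu)\succeq e_0e_0^\top/\iota^2$ and costs $1$ at every time. By (5), $\psi^*(\bar\Sigma_T)\le1$ for all $T$.

**Indistinguishability.** Let $\mathbb P_{a,\pm}$ be the law of the interaction, averaged over $(Q_t)$. In a reference environment, let every main arm return an independent draw from the mixture $\mathcal N(0,\iota^2+Q(\chi^{(0)}))$. Let the auxiliary arms return $\mathcal N(0,1)$, as they do in every instance.

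Suppose $b$ agrees with $a$ in $s$ positions. The response law of either arm $x_{b,\pm}$ is within total variation $\mathsf t_s+\iota/\sqrt{q_0}$ of the reference law, for both signs of $\theta^*$. The second term accounts for the shift in the mean. For $s=k$ the bound is trivial, since $\mathsf t_k=1$.

For fixed $b$ and uniform $a$, we have $\mathbb P(s\ge i)\le(k/m)^i$, where $k/m=O(\log^2(2\rho)/d)$. In the case of large $\rho$, this gives
$$\mathbb E_a\mathsf t_s\le O\Big(\frac{\log^5\rho}\rho\Big)\Big(\frac km\Big)^2+\Big(\frac km\Big)^{j+1}=O\Big(\frac{\log^9(2\rho)}{\rho d^2}\Big).$$
Here we used $(k/m)^{j+1}\le d^{-p-2}\le1/(\rho d^2)$ for large $d$. In the case $\rho=O(1)$, we have $\mathbb E_a\mathsf t_s=m^{-2}$, and the same bound holds. Choose $\iota$ small enough that
$$\varepsilon_*:=\mathbb E_a\mathsf t_s+\iota/\sqrt{q_0}=O\big(\log^9(2\rho)/(\rho d^2)\big).$$

Put $n=\lfloor0.05/\varepsilon_*\rfloor$, and couple each environment with the reference one step at a time. The total variation distance between the first $n$ steps is at most the expected sum of the one-step bounds along the reference trajectory. That trajectory does not depend on $a$, so this expected sum has average at most $n\varepsilon_*\le0.05$ over $a$. It is also the same for both signs. For some $a$, therefore, $\mathbb P_{a,+}$ and $\mathbb P_{a,-}$ are within $0.1$ of each other on the first $n$ steps.

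Let $E$ be the event of stopping by time $n$ with the answer that is correct for the sign $+$. The PAC property holds for every realization of $(Q_t)$. Hence $\mathbb P_{a,-}(E)\le0.1$, and
$$\mathbb P_{a,+}(\tau\le n)\le\mathbb P_{a,+}(E)+0.1\le0.3 .$$
Some deterministic realization of $(Q_t)$ thus has $\mathbb P(\tau>n)\ge0.7$. Since $\tau$ is an integer, $\tau>n$ implies $\tau>0.05/\varepsilon_*$, which proves the theorem. ∎

### D.2 Upper Bound

We prove Theorem 4.3 in two parts.

#### D.2.1 Proof of Correctness

Call an attempt in phase $\ell$, with parameter $n$ and time interval $I$, *easy* if
$$q(\mathcal W_\ell,S(I))\le10^{-6}n^2R_\ell/4 .$$

**Lemma D.3.** With probability at least $1-\delta$, all of the following hold: $\bar u$ satisfies (3), every phase ends within $J_0$ attempts, every easy attempt succeeds, and $|\hat m(w)-w^\top\theta^*|\le1$ for every phase $\ell$ and every $w\in\mathcal W_\ell$.

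*Proof.* By Hoeffding's inequality, among $R$ independent events of probability at most $0.03$, at least $R/4$ occur with probability at most $e^{-2(0.22)^2R}\le e^{-R/11}$.

Condition (3) confines each coordinate to a fixed interval. By Theorem 3.1, the median $\bar u$ therefore satisfies it except with probability $e^{-R_1/11}\le\delta/8$.

Given the history before an attempt, its calls occupy fixed disjoint intervals and are independent. If the attempt succeeds and $\hat m(w)$ has error greater than $1$, then at least $R_\ell/4$ calls accepted with error greater than $1$. By Theorem 4.1(a), this has probability at most $e^{-R_\ell/11}$.

Next, suppose the attempt is easy, and let $\mu$ attain $q(\mathcal W_\ell,S(I))$. The costs $\langle\mu,S(I')\rangle$ over the intervals $I'$ of its calls sum to at most $10^{-6}n^2R_\ell/4$. So at most $R_\ell/4$ calls violate the hypothesis of Theorem 4.1(b). Failure requires more than $R_\ell/4$ of the other calls to reject, which has probability at most $e^{-R_\ell/11}$.

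A union bound over the first $J_0$ attempts of all phases gives total failure probability at most
$$\frac\delta8+\sum_{\ell\ge1}J_0(|\mathcal Z|^2+1)e^{-R_\ell/11}\le\frac\delta8+\sum_{\ell\ge1}\frac\delta{4\ell^2}<\delta .$$

Finally, (3) gives $q(\mathcal W_\ell,S(I))\le3nR_\ell\,q(\mathcal W_\ell,\bar u)\le9\rho^2n_\ell nR_\ell$. Attempt number $J_0$ has $n\ge4\cdot10^7\rho^2n_\ell$, so it is easy. Outside the failure event, no later attempt occurs. ∎

Work on the event of Lemma D.3. In phase $\ell$, every relevant difference or value is estimated to within $\epsilon_\ell$. Hence $z^*$ is never removed in BAI, and every classification in LS is correct. For both objectives, every item with $\Delta_z>2\epsilon_\ell$ is removed by the end of phase $\ell$. The algorithm therefore stops with the correct answer after at most $L$ phases.

#### D.2.2 Proof of Sample Complexity

Remain on the same event, and let $T$ be any positive integer with $\tau>T$. Put $\psi=\psi^*(\bar\Sigma_T)$ and $R=R_L$. By (5), some $\mu^*\in\mathcal C(\mathcal W^*)$ satisfies $\langle\mu^*,S([1,T])\rangle=T\psi$.

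All gaps in $\mathcal Z_\ell$ are at most $4\epsilon_\ell$. For $\ell=1$ this is our normalization, and for $\ell>1$ it follows from the previous phase. Thus $\mathcal W_\ell\subset8\,\mathrm{conv}(\pm\mathcal W^*)$. The set $\{w:ww^\top\preceq A(\mu^*)\}$ is convex and symmetric, so
$$64\mu^*\in\mathcal C(\mathcal W_\ell). \tag{14}$$
By (3), $\bar u/(3\rho^2)\le S([1,T])/T$. Together with (14), this gives $n_\ell\le N+1+64\psi$.

Consider the attempts of phase $\ell$ that start by time $T$. If there is just one, it has length $3n_\ell R_\ell$. If there are several, let $I_\ell$ be the interval of the second to last. Their lengths double, so their total length is at most $4|I_\ell|$.

The attempt on $I_\ell$ failed, so it was not easy. Its parameter is $n=|I_\ell|/(3R_\ell)$. By (14),
$$64\langle\mu^*,S(I_\ell)\rangle\ge q(\mathcal W_\ell,S(I_\ell))>\frac{10^{-6}|I_\ell|^2}{36R}.$$
The intervals $I_\ell$ are disjoint subsets of $[1,T]$. Summing over phases gives $\sum_\ell|I_\ell|^2\le C_1RT\psi$ for an absolute constant $C_1$.

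The initial runs of Algorithm 1 take at most $NR$ steps. By the Cauchy–Schwarz inequality,
$$T\le NR+3LR(N+1+64\psi)+4\sqrt{C_1LRT\psi}.$$
The last term is at most $T/2+8C_1LR\psi$. Therefore $T\le C_2LR(\psi+N)$ for an absolute constant $C_2$.

Thus $\tau\le T$ for every integer $T>C_2LR\,(\psi^*(\bar\Sigma_T)+N)$. Substituting $R=O(\log(2|\mathcal Z|L\log(4\rho)/\delta))$ and $N=O(\rho d^2\log^3(2\rho K|\mathcal Z|))$ proves Theorem 4.3. ∎
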